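\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\SW}{\mathrm{SW}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Mirror Descent and Lower Bounds for Strongly Convex Problems with Unknown Local Lipschitz Constants of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The switching Mirror Descent of Stonyakin, Stepanov, Gasnikov and Titov bounds the violation of a functional constraint by $\eps$ times its global Lipschitz constant. We find the cost of replacing this constant, for the objective and for each of $m$ constraints separately, by the unknown Lipschitz constant on the ball of radius $r$ around the solution. The norm is Euclidean, the dimension is unrestricted, and all functionals are $\mu$-strongly convex with subgradients bounded by $M$ on the domain. Let $R=M/\mu$, $\eps\le r\le R$ and $\eps\le R/100$. For one constraint the replacement is free: a deterministic method needs $O(R/\eps)$ oracle calls. For $m\ge2$ the complexity of randomized methods is, up to absolute constants,
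$$
\frac R\eps+\min\left\{\left(\frac{mR^2}{\eps r}\right)^{2/3},\ \frac{R^2}{r^2}\right\}.
$$
For bounded $m$ the same holds for deterministic methods. Thus at $r=\eps$ the order is $\eps^{-1}$ for one constraint, $\eps^{-4/3}$ for two, and $\eps^{-2}$ for $m\ge R/\eps$. If the local constants are given, $O(R/\eps)$ calls suffice for every $m$.
\end{abstract}

\section{Introduction}

Large non-smooth convex programs are often solved by methods that alternate between subgradients of the objective and subgradients of a violated constraint. This scheme is due to Polyak \cite{Polyak}. Its Mirror Descent versions were developed in \cite{NY,BDGST}.

In \cite{SSGT} both kinds of steps are normalized, so that the number of iterations does not grow with the subgradients of the constraint $g$. As the authors point out, the drawback is the estimate $g(\hat x)\le\eps M_g$, where $M_g$ is the global Lipschitz constant. This estimate persists in the restarted method for strongly convex problems, for which the complexity $O(1/\eps)$ is stated (\cite{SSGT}, Section 5). The objective is treated much better. Its error is controlled by its growth in the $\eps$-neighborhood of the solution $x_*$, and the method need not know this growth (\cite{SSGT}, Lemma 3.1). That property of normalized steps goes back to Shor \cite{Shor} and Nesterov (\cite{Nesterov}, Lemma 3.2.1), and Grimmer \cite{Grimmer} studied it for problems without functional constraints.

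We ask whether the strongly convex result can be improved so that large subgradients away from $x_*$ no longer affect the estimates for the constraints. Let $M_i(r)$ be the Lipschitz constant of the $i$-th constraint on the ball of radius $r$ around $x_*$. The aim is to guarantee $g_i(\hat x)\le\eps M_i(r)$ for every $i$ without being given these numbers.

Several later works weaken the global Lipschitz assumption in constrained problems \cite{TSAAG,MT,JG} or remove the need to know problem parameters \cite{DLL}. To our knowledge, they give neither upper nor lower bounds for a tolerance set by unknown local constants. The classical lower bound for Lipschitz strongly convex problems has order $1/\eps$ \cite{NY}. A polynomial cost of unknown parameters was proved by Carmon and Hinder \cite{CH} for a stochastic oracle; our oracle is exact. The upper bound closest in form to our Theorem \ref{th:convex} is that of Dadush, Hojny, Huiberts and Weltge \cite{DHHW}. They use $O(D^4/(\eps r)^2)$ calls to minimize a $1$-Lipschitz convex function over a set that contains a ball of radius $r$ and lies in a ball of radius $D$. We assume no interior ball.

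Write $R=M/\mu$, where $\mu$ is the strong convexity parameter and $M$ bounds all subgradients. In the Euclidean setting, with $\eps\le r\le R$ and $\eps\le R/100$, we obtain the following results.

\begin{itemize}
\item[--] For one constraint, the global constant can be replaced by the local one while keeping the optimal complexity $O(R/\eps)$ (Theorem \ref{th:one}).

\item[--] For two constraints in high dimension, this is impossible when $r\ll\sqrt{R\eps}$. For $r=\eps$ the complexity becomes $\Theta((R/\eps)^{4/3})$, for both deterministic and randomized methods (Corollary \ref{cor:main}).

\item[--] For randomized methods, the joint dependence of the dimension-free complexity on $m$, $\eps$ and $r$ is found up to absolute constants (Corollary \ref{cor:main}). The lower bound holds although each oracle call evaluates all the constraints.

\item[--] Without strong convexity, for $m\ge2$ and $r$ at most a small fixed fraction of the radius of the domain, the randomized complexity is proportional to $m^2$ (Corollary \ref{cor:convex}).
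\end{itemize}

\section{Problem Statement and Mirror Descent Preliminaries}

Let $\|\cdot\|$ be the Euclidean norm and $B(c,D)$ the closed ball with center $c$ and radius $D$. For a closed convex set $Q\subset\mathbb R^n$ we study the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in Q},\qquad g_i(x)\le0,\quad i=1,\dots,m.
\end{equation}
We also write $g_0=f$. Unless stated otherwise, the problem is feasible, the functionals $g_0,\dots,g_m:\mathbb R^n\to\mathbb R$ are $\mu$-strongly convex, and all their subgradients at points of $Q$ have norm at most $M$. Put $R=M/\mu$. For $x,y\in Q$ we have
$$
\mu\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le2M\|x-y\|.
$$
Hence $Q$ has diameter at most $2R$, and \eqref{eq:problem} has a unique solution $x_*$.

Fix $0<\eps\le r\le R$. Let $M_i(r)$ be the least Lipschitz constant of $g_i$ on $B(x_*,r)$. A point $\hat x\in Q$ is an \emph{$(\eps,r)$-solution} if
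\begin{equation}\label{eq:solution}
f(\hat x)-f(x_*)\le\eps M_0(r),\qquad g_i(\hat x)\le\eps M_i(r),\quad i=1,\dots,m.
\end{equation}

A method is given $Q,m,\mu,M,\eps,r$. One \emph{oracle call} at $y\in Q$ returns the value $g_i(y)$ and a subgradient $\nabla g_i(y)$ for every $i=0,\dots,m$. Only oracle calls are counted. Our upper bounds hold for any choice of subgradients, and our lower bounds hold even if the whole subdifferentials are returned.

Denote by $N_m(\eps,r)$ the least $N$ with the following property. For every $n$ and $Q$ there is a randomized method that makes at most $N$ calls and, on every problem of the above class, returns an $(\eps,r)$-solution with probability at least $2/3$. Multiplying all functionals by the same positive number does not change \eqref{eq:solution}, so $N_m$ depends on $\mu$ and $M$ only through $R$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

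Put
$$
p_i(y)=\frac{\nabla g_i(y)}{\|\nabla g_i(y)\|},\qquad v_i(y)=\langle p_i(y),y-x_*\rangle,
$$
with $p_i(y)=0$ if $\nabla g_i(y)=0$. Part (b) of the next lemma is a form of Lemma 3.2.1 of \cite{Nesterov}.

\begin{lemma}\label{lem:v}
For $y\in Q$ and $0\le i\le m$ the following statements hold, also when $\mu=0$.
\begin{itemize}
\item[(a)] $g_i(y)-g_i(x_*)+\frac\mu2\|y-x_*\|^2\le\|\nabla g_i(y)\|\,v_i(y)$.
\item[(b)] If $v_i(y)\le\eps$, then $g_i(y)-g_i(x_*)\le\eps M_i(r)$.
\item[(c)] If $g_i(y)\ge g_i(x_*)$, then $v_i(y)\ge0$. If in addition $v_i(y)\le r/2$, then $\|\nabla g_i(y)\|\le2M_i(r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the strong convexity inequality. It implies the first claim of (c). For $0\le a\le r$,
$$
g_i(x_*)+aM_i(r)\ge g_i\bigl(x_*+ap_i(y)\bigr)\ge g_i(y)+\|\nabla g_i(y)\|\,(a-v_i(y)).
$$
Take $a=\eps$ for (b) and $a=r$ for the second claim of (c).
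\end{proof}

The hypothesis $g_i(y)\ge g_i(x_*)$ holds if $i\ge1$ and $g_i(y)>0$. It also holds if $i=0$ and $y$ is feasible.

For $c\in Q$, a \emph{run} $\MD(c,D,T)$ of Euclidean Mirror Descent consists of the points $y^1,\dots,y^T$ given by
$$
y^1=c,\qquad y^{t+1}=\Pi_{Q\cap B(c,D)}\bigl(y^t-hp^t\bigr),\qquad h=D/\sqrt T.
$$
Here $\Pi$ is the projection, and the directions $p^t$ are arbitrary vectors with $\|p^t\|\le1$. Summing the inequalities $2h\langle p^t,y^t-z\rangle\le\|y^t-z\|^2-\|y^{t+1}-z\|^2+h^2$ gives
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\langle p^t,y^t-z\rangle\le D\sqrt T\qquad\forall z\in Q\cap B(c,D).
\end{equation}

A \emph{switching run} $\SW(c,D,T)$ with thresholds $\tau_i(y)\ge0$ is the run with directions $p^t=p_{i_t}(y^t)$, chosen as follows. If $g_i(y^t)>\tau_i(y^t)$ for some $i\ge1$, then $i_t$ is such an index and the step is \emph{non-productive}. Otherwise $i_t=0$ and the step is \emph{productive}. Let $I$ and $J$ be the sets of productive and non-productive steps. The \emph{best point} of the run is a point $y^t$, $t\in I$, with the least value of $f$. If $\|c-x_*\|\le D$, then \eqref{eq:regret} gives
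\begin{equation}\label{eq:sumv}
\sum_{t=1}^Tv_{i_t}(y^t)\le D\sqrt T.
\end{equation}

The next two lemmas are the usual switching and restart arguments (compare \cite{BDGST,SSGT}).

\begin{lemma}\label{lem:switch}
Let $\|c-x_*\|\le D$, $0<\gamma\le\eps$ and $T\ge D^2/\gamma^2$. Suppose that $v_{i_t}(y^t)>\gamma$ for all $t\in J$. Then $I\ne\emptyset$, and the best point $\hat x$ satisfies $f(\hat x)-f(x_*)\le\eps M_0(r)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sumv}, some step has $v_{i_t}(y^t)\le\gamma$. This step is productive, and Lemma \ref{lem:v}(b) applies to it.
\end{proof}

\begin{lemma}\label{lem:restart}
For every $D>0$, a point $c\in Q$ with $\|c-x_*\|\le D$ can be found deterministically in at most $27R^2/D^2$ calls.
\end{lemma}

\begin{proof}
If $D\ge2R$, any point of $Q$ will do. Otherwise, suppose that $\|c-x_*\|\le\Delta\le4R$. Perform $\SW(c,\Delta,T)$ with zero thresholds and $T=\lceil64R^2/\Delta^2\rceil\le80R^2/\Delta^2$. By Lemma \ref{lem:v}(a), $\|y^t-x_*\|^2\le2Rv_{i_t}(y^t)$ for every $t$. By \eqref{eq:sumv}, the mean $c'$ of the points $y^t$ satisfies
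$$
\|c'-x_*\|^2\le2R\Delta/\sqrt T\le\Delta^2/4.
$$
Apply this with $\Delta=2^KD,\dots,4D,2D$, where $K$ is the least integer with $2^KD\ge2R$. The number of calls is at most $80R^2D^{-2}\sum_{k\ge1}4^{-k}$.
\end{proof}

\begin{remark}\label{rem:known}
If the numbers $M_i(r)$ are given, $O(R/\eps)$ calls suffice for every $m$. Apply Lemma \ref{lem:restart} with $D=\sqrt{R\eps}$, and then perform $\SW(c,D,\lceil R/\eps\rceil)$ with thresholds $\eps M_i(r)$. By Lemma \ref{lem:v}(b), Lemma \ref{lem:switch} applies with $\gamma=\eps$.
\end{remark}

\section{Mirror Descent for One Constraint: a New Restart Strategy}\label{sec:one}

Let $m=1$ and $g=g_1$. Algorithm \ref{alg:one} maintains a ball $B(c,D)$ containing $x_*$ and a lower bound $\sigma\le M_1(r)$. Both are updated from the median of the subgradient norms on non-productive steps. A large median proves that $M_1(r)$ is large. A small median, together with strong convexity, allows the ball to be halved. The loop ends when the ball is so small that the safe threshold $\eps\sigma$ is affordable.

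\begin{algorithm}[ht]
\caption{Restarted Mirror Descent with a median test}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\mu$, $R=M/\mu$
\STATE $D\leftarrow\sqrt{R\eps}$, \ $\sigma\leftarrow\mu\eps/2$; find $c$ by Lemma \ref{lem:restart}
\WHILE{$\sigma/(\mu D)<\sqrt{R/\eps}$}
\STATE $T\leftarrow\bigl\lceil(8D/\eps)^2+(128\,\sigma/(\mu D))^2\bigr\rceil$
\STATE perform $\SW(c,D,T)$ with threshold $0$
\IF{$|I|\ge T/2$}
\STATE stop and output the best point of this run
\ENDIF
\STATE $G\leftarrow$ a median of the numbers $\|\nabla g(y^t)\|$, $t\in J$
\IF{$G\le\mu D\sqrt T/32$}
\STATE $c\leftarrow$ the mean of the points $y^t$ with $t\in J$ and $\|\nabla g(y^t)\|\le G$
\STATE $D\leftarrow D/2$ \quad // \emph{halving round}
\ELSE
\STATE $\sigma\leftarrow G/2$ \quad // \emph{raising round}
\ENDIF
\ENDWHILE
\STATE perform $\SW(c,D,\lceil R/\eps\rceil)$ with threshold $\eps\sigma$
\ENSURE the best point of the last run
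\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:one}
Let $m=1$ and $0<\eps\le R$. Algorithm \ref{alg:one} makes $O(R/\eps)$ oracle calls, and its output is an $(\eps,r)$-solution for every $r\in[\eps,R]$.
\end{theorem}

\begin{proof}
1) We show that the algorithm preserves the inequalities
\begin{equation}\label{eq:inv}
\|c-x_*\|\le D,\qquad\sigma\le M_1(r),\qquad\sigma\le M/2.
\end{equation}
For a unit vector $e$, strong convexity gives
$$
\mu r^2\le g(x_*+re)+g(x_*-re)-2g(x_*)\le2rM_1(r).
$$
Together with $\eps\le r\le R$, this proves \eqref{eq:inv} at the start.

Consider a round that starts with \eqref{eq:inv}. The threshold is zero, so all terms in \eqref{eq:sumv} are non-negative. If $|I|\ge T/2$, then some $t\in I$ has $v_0(y^t)\le2D/\sqrt T\le\eps$. The best point is feasible, so it is an $(\eps,r)$-solution by Lemma \ref{lem:v}(b).

Otherwise each of the sets
$$
J_+=\{t\in J:\|\nabla g(y^t)\|\ge G\},\qquad J_-=\{t\in J:\|\nabla g(y^t)\|\le G\}
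$$
has more than $T/4$ elements. The mean of $v_1(y^t)$ over either set is therefore at most $4D/\sqrt T\le\eps/2\le r/2$. Lemma \ref{lem:v}(c), applied to a suitable $t\in J_+$, gives $G\le2M_1(r)$. Also $G\le M$, so a raising round preserves \eqref{eq:inv}.

By Lemma \ref{lem:v}(a), the mean $c'$ of the points $y^t$, $t\in J_-$, satisfies
$$
\|c'-x_*\|^2\le\frac1{|J_-|}\sum_{t\in J_-}\frac{2G}\mu\,v_1(y^t)\le\frac{8GD}{\mu\sqrt T}.
$$
In a halving round this is at most $D^2/4$, so \eqref{eq:inv} is again preserved.

2) We count the calls in the loop. In a raising round, the choice of $T$ gives
\begin{equation}\label{eq:raise}
G>\frac{\mu D\sqrt T}{32}\ge\max\left\{4\sigma,\ \frac{\mu D^2}{4\eps}\right\}.
\end{equation}
Hence the ratio $\xi=\sigma/(\mu D)$ at least doubles in both kinds of rounds. It starts at $\frac12\sqrt{\eps/R}$ and is less than $\sqrt{R/\eps}$ at the start of each round. So there are at most $2+\log_2(R/\eps)$ rounds, and the sum of $\xi^2$ over them is at most $\frac43R/\eps$.

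A round makes at most $1+64D^2/\eps^2+128^2\xi^2$ calls, so it remains to sum $D^2/\eps^2$. The halving rounds contribute at most $\frac43R/\eps$. A round in which the algorithm stops contributes at most $R/\eps$. In successive raising rounds the values of $G$ at least double and never exceed $M$, so their sum is at most $2M$. By \eqref{eq:raise}, these rounds contribute at most $\sum4G/(\mu\eps)\le8R/\eps$. Thus the loop makes $O(R/\eps)$ calls, as do the first and the last lines of the algorithm.

3) In the last run put $\gamma=\eps\sigma/M\le\eps$. By Lemma \ref{lem:v}(a), every non-productive step has $v_1(y^t)\ge g(y^t)/M>\gamma$. After the loop,
$$
D^2/\gamma^2=R^2/(\eps\xi)^2\le R/\eps.
$$
Lemma \ref{lem:switch} gives the estimate for $f$, and $g(\hat x)\le\eps\sigma\le\eps M_1(r)$.
\end{proof}

\begin{remark}\label{rem:omega}
The proofs in this section and the next use $M_i(r)$ only through the inequality $g_i(z)-g_i(x_*)\le M_i(r)\|z-x_*\|$ on $B(x_*,r)$. By convexity, it stays true if $M_i(r)$ is replaced by $\omega_i(r)/r\le M_i(r)$, where
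$$
\omega_i(r)=\max\{g_i(z)-g_i(x_*):\|z-x_*\|\le r\}.
$$
Hence Algorithm \ref{alg:one} guarantees $f(\hat x)-f(x_*)\le\omega_0(\eps)$ and $g(\hat x)\le\omega_1(\eps)$. For example, if $\nabla g$ is $L$-Lipschitz on $B(x_*,\eps)$, then
$$
g(\hat x)\le\eps\|\nabla g(x_*)\|+L\eps^2/2.
$$
In \cite{SSGT} estimates of this kind are obtained only for the objective.
\end{remark}

\section{The case of several functional constraints}\label{sec:several}

Applying Theorem \ref{th:one} to $\max_{i\ge1}g_i$ gives the common tolerance $\eps\max_{i\ge1}M_i(r)$. To obtain the individual tolerances \eqref{eq:solution}, we examine each iterate $x^k$ by an inner run in a ball of radius $\eps/3$. The inner run either separates $x^k$ from $x_*$ with margin $\eps/6$, or proves that most of its own points meet all the tolerances. The affine function $\ell$ used for this is a certificate of the type studied in \cite{NOR}.

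\begin{algorithm}[ht]
\caption{Two-level Mirror Descent}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $r$, $\beta\in(0,1)$; $c\in Q$ and $D$ with $\|c-x_*\|\le D$
\STATE $X\leftarrow Q\cap B(c,D)$, \ $x^1\leftarrow c$
\STATE $K\leftarrow\lceil36D^2/\eps^2\rceil$, \ $T\leftarrow\lceil(8mD/(\beta r))^2\rceil$
\FOR{$k=1,\dots,K$}
\STATE perform $\MD(x^k,\eps/3,T)$ with $p^t=\frac1m\sum_{i\ge1:\,g_i(y^t)>0}p_i(y^t)$
\STATE $\ell(z)\leftarrow\frac1T\sum_{t=1}^T\langle p^t,y^t-z\rangle$
\STATE $w\leftarrow$ the projection of $x^k$ onto $\{z\in X:\ell(z)\ge0\}$
\IF{$g_i(y^t)>\frac\eps2\|\nabla g_i(y^t)\|$ for some $t$ and some $i\ge1$}
\STATE $d^k\leftarrow p_i(y^t)$ \quad // \emph{non-productive step}
\ELSIF{$\|x^k-w\|>\eps/6$}
\STATE $d^k\leftarrow(x^k-w)/\|x^k-w\|$ \quad // \emph{non-productive step}
\ELSE
\STATE $\bar y^k\leftarrow$ a point of the inner run with the largest value of $f$
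\STATE $d^k\leftarrow p_0(\bar y^k)$ \quad // \emph{productive step}
\ENDIF
\STATE $x^{k+1}\leftarrow\Pi_X\bigl(x^k-Dd^k/\sqrt K\bigr)$
\ENDFOR
\STATE select the inner run of a productive step with the least $f(\bar y^k)$
\ENSURE its point $y^t$, where $t$ is uniform in $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

The next theorem uses neither strong convexity nor a bound on the subgradients.

\begin{theorem}\label{th:convex}
Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex, and let $x_*$ be a solution of \eqref{eq:problem} with $\|c-x_*\|\le D$. Suppose that $0<\eps\le r\le4D$. Then Algorithm \ref{alg:two} makes
\begin{equation}\label{eq:convexcost}
KT=O\left(\frac{m^2D^4}{\beta^2\eps^2r^2}\right)
\end{equation}
oracle calls and returns an $(\eps,r)$-solution with probability at least $1-\beta$. For $\beta=1/(2m)$, an $(\eps,r)$-solution can be chosen from the selected run deterministically.
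\end{theorem}

\begin{proof}
The expressions under the ceilings in $K$ and $T$ are at least $1$, which gives \eqref{eq:convexcost}. For every inner run,
\begin{equation}\label{eq:ell}
mT\,\ell(x_*)=\sum_{t=1}^T\ \sum_{i\ge1:\,g_i(y^t)>0}v_i(y^t).
\end{equation}
All terms are non-negative by Lemma \ref{lem:v}(c). In particular, the set onto which $x^k$ is projected contains $x_*$.

1) Every non-productive step satisfies
\begin{equation}\label{eq:margin}
\langle d^k,x^k-x_*\rangle>\eps/6.
\end{equation}
In the first branch, $v_i(y^t)>\eps/2$ by Lemma \ref{lem:v}(a), and $\|y^t-x^k\|\le\eps/3$. In the second branch, the projection inequality gives $\langle d^k,x^k-x_*\rangle\ge\|x^k-w\|$.

2) The points $x^k$ form a run $\MD(c,D,K)$. By \eqref{eq:regret}, some $k$ violates \eqref{eq:margin}. This step is productive, and $v_0(\bar y^k)\le\eps/6+\eps/3\le\eps$. By Lemma \ref{lem:v}(b), $f(\bar y^k)-f(x_*)\le\eps M_0(r)$. The selection rule now implies that \emph{every} point of the selected run satisfies the required estimate for $f$.

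3) Consider any productive step. Put $\theta=\eps/(12D)\le1$ and $z=(1-\theta)w+\theta x_*$. Then $z\in Q$ and $\|z-x^k\|\le\eps/6+2D\theta=\eps/3$. Since $\ell$ is affine and $\ell(w)\ge0$, inequality \eqref{eq:regret} for the inner run gives
$$
\theta\,\ell(x_*)\le\ell(z)\le\frac{\eps}{3\sqrt T},\qquad\text{so}\qquad\ell(x_*)\le\frac{4D}{\sqrt T}.
$$
Call a pair $(t,i)$ with $i\ge1$ \emph{bad} if $g_i(y^t)>\eps M_i(r)$. The first branch was not taken, so a bad pair has $\|\nabla g_i(y^t)\|>2M_i(r)$. Then $v_i(y^t)>r/2$ by Lemma \ref{lem:v}(c). By \eqref{eq:ell}, the number of bad pairs is at most
$$
\frac2r\,mT\,\ell(x_*)\le\frac{8mD\sqrt T}r\le\beta T.
$$
A uniform index $t$ therefore belongs to no bad pair with probability at least $1-\beta$.

4) Let $\beta=1/(2m)$. For each $i\ge1$, mark $\lfloor\beta T\rfloor$ indices $t$ of the selected run with the largest values $g_i(y^t)$. At most $T/2$ indices are marked. If an unmarked index formed a bad pair with $i$, so would all indices marked for $i$, giving more than $\beta T$ bad pairs. Hence any unmarked index yields an $(\eps,r)$-solution.
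\end{proof}

We return to strongly convex problems. Reaching a ball of radius $D$ costs $O(R^2/D^2)$ calls, while \eqref{eq:convexcost} grows as $D^4$. Balancing these two costs leads to the function
\begin{equation}\label{eq:Phi}
\Phi(a)=\frac R\eps+\min\left\{\left(\frac{aR^2}{\eps r}\right)^{2/3},\ \frac{R^2}{r^2}\right\}.
\end{equation}

\begin{theorem}\label{th:upper}
Let $0<\eps\le r\le R$ and $\beta\in(0,1)$. An $(\eps,r)$-solution of the strongly convex problem \eqref{eq:problem} can be found with probability at least $1-\beta$ in $O(\Phi(m/\beta))$ calls. It can be found deterministically in $O(\Phi(m^2))$ calls.
\end{theorem}

\begin{proof}
Write $\Phi=\Phi(m/\beta)\ge1$ and put $D=R/(4\sqrt\Phi)$. Lemma \ref{lem:restart} provides $c$ in $O(\Phi)$ calls.

1) Let $D\le r/4$. Use the switching rule of (\cite{SSGT}, Algorithm 2): perform $\SW(c,D,\lceil4D^2/\eps^2\rceil)$ with thresholds $\frac\eps2\|\nabla g_i(y)\|$. This takes $O(\Phi)$ calls because $\Phi\ge R/\eps$. By Lemma \ref{lem:v}(a), Lemma \ref{lem:switch} applies with $\gamma=\eps/2$. The best point has $v_i(\hat x)\le2D\le r/2$ for all $i$. So if $i\ge1$ and $g_i(\hat x)>0$, Lemma \ref{lem:v}(c) gives
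$$
g_i(\hat x)\le\tfrac\eps2\|\nabla g_i(\hat x)\|\le\eps M_i(r).
$$

2) Let $D>r/4$. Then $\Phi<R^2/r^2$, so the minimum in \eqref{eq:Phi} equals its first term, and $\Phi^3\ge m^2R^4/(\beta\eps r)^2$. Run Algorithm \ref{alg:two}. By Theorem \ref{th:convex}, its cost is
$$
O\left(\frac{m^2R^4}{\beta^2\eps^2r^2\Phi^2}\right)=O(\Phi).
$$

For the deterministic statement, take $\beta=1/(2m)$ and use the last claim of Theorem \ref{th:convex}.
\end{proof}

\section{Lower bounds on a class of non-smooth strongly convex problems}\label{sec:lower}

Let $m\ge2$ and $\nu=m-1$. We construct problems $P_0,\dots,P_\nu$ that a method with a small budget cannot tell apart. They involve linear forms $\lambda_1,\dots,\lambda_\nu$. In $P_0$, the objective forces the sum of these forms to be small at the output. In $P_j$ with $j\ge1$, the constraint $g_j$ has a tiny local constant, which forces $\lambda_j$ to be large. The problems differ only in a hidden part of the last constraint, which determines where the solution lies.

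Choose positive numbers $D,\delta,\mu$ such that
\begin{equation}\label{eq:cond}
D\ge64r,\qquad\delta\ge10\mu D^2,\qquad\delta\ge\frac{192\,\eps r}{\nu D},\qquad T:=\left\lfloor\frac{D^2}{4\delta^2}\right\rfloor\ge1.
\end{equation}
Then $\mu D\le\delta/(10D)\le1/20$. Put $\rho=4r/D\le1/16$.

We use the classical hard function of \cite{NY}, with random directions in the spirit of \cite{WS}. Split $\mathbb R^{dT}$ into $T$ blocks of length $d$. For $l=1,\dots,T$, let $u_l$ have entries $\pm d^{-1/2}$ in block $l$ and zeros elsewhere. Define
\begin{equation}\label{eq:phi}
\delta_l=\delta\left(2-\frac{l-1}T\right),\qquad\varphi(z)=\max_{1\le l\le T}\{\delta_l-\langle u_l,z\rangle\},\qquad\bar z=\sum_{l=1}^T\delta_lu_l.
\end{equation}
The function $\varphi$ is convex and $1$-Lipschitz. Also $\varphi(\bar z)=0$ and $\|\bar z\|^2\le4T\delta^2\le D^2$.

The variable is $x=(s_0,s,z)\in\mathbb R\times\mathbb R^\nu\times\mathbb R^{dT}$, and $Q=B(0,2D)$. With $e_j$ the coordinate vectors of $\mathbb R^\nu$, put
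$$
\lambda_i(x)=s_i+\frac1\nu\Bigl(s_0-\sum_{k=1}^\nu s_k\Bigr),\qquad b_0=(0,0,\bar z),\qquad b_j=(D,De_j,\bar z)
$$
for $1\le i,j\le\nu$. We have $\|b_j\|\le\sqrt3D$ for all $j$, and
\begin{equation}\label{eq:lambda}
\sum_{i=1}^\nu\lambda_i(x)=s_0,\qquad\|\nabla\lambda_i\|^2=1-\frac1\nu+\frac1{\nu^2}\le1,\qquad
\lambda_i(b_j)=\begin{cases}D,&i=j,\\0,&i\ne j.\end{cases}
\end{equation}
Finally, let
$$
\psi(x)=\max\{\varphi(z),-\lambda_1(x),\dots,-\lambda_\nu(x)\},\qquad q(x)=\frac\mu2\bigl(\|x\|^2-4D^2\bigr).
$$
The function $\psi$ is convex, $1$-Lipschitz and zero at every $b_j$. On $Q$ we have $-2\mu D^2\le q\le0$.

For $j=0,\dots,\nu$, problem $P_j$ is defined by
\begin{equation}\label{eq:family}
\begin{split}
f(x)&=s_0+q(x),\\
g_i(x)&=\max\{\psi(x)-\rho\lambda_i(x),\,0\}+q(x),\qquad i=1,\dots,\nu,\\
g_m(x)&=\max\Bigl\{\varphi(z)+q(x),\ \frac\mu2\bigl(\|x-b_j\|^2-r^2\bigr)\Bigr\}.
\end{split}
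\end{equation}
All these functionals are $\mu$-strongly convex. Their subgradients on $Q$ have norm at most $\max\{1+\rho+2\mu D,\,4\mu D\}\le2$. The point $b_j$ is strictly feasible for $P_j$, because $q(b_j)<0$. By the last constraint, the solution of $P_j$ lies in $B(b_j,r)$.

\begin{lemma}\label{lem:geometry}
Let $x=(s_0,s,z)\in Q$ and $\varphi(z)>\delta$. If $x$ is an $(\eps,r)$-solution of $P_0$, then it is an $(\eps,r)$-solution of fewer than $\nu/4$ of the problems $P_1,\dots,P_\nu$.
\end{lemma}

\begin{proof}
In each problem $B(x_*,r)\subset B(0,3D)$, and $q$ is $3\mu D$-Lipschitz on the latter ball.

1) In $P_0$ we have $M_0(r)\le1+3\mu D\le2$ and $f(x_*)\le f(b_0)=q(b_0)$. Therefore
\begin{equation}\label{eq:small}
s_0\le2\eps+q(b_0)-q(x)\le2\eps+\frac{\mu D^2}2\le2\eps+\frac\delta{20}.
\end{equation}

2) Suppose that $x$ is an $(\eps,r)$-solution of $P_j$ with $j\ge1$. In this problem $B(x_*,r)\subset B(b_j,2r)$. On $B(b_j,2r)$ we have $\psi\le2r$ and $\rho\lambda_j\ge\rho(D-2r)\ge2r$, so $g_j=q$ there. Hence $M_j(r)\le3\mu D$, and
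$$
\psi(x)-\rho\lambda_j(x)\le g_j(x)-q(x)\le3\mu D\eps+2\mu D^2\le5\mu D^2\le\frac\delta2.
$$
Since $\psi(x)\ge\varphi(z)>\delta$, it follows that $\lambda_j(x)\ge\psi(x)/(2\rho)$.

3) Suppose that this happens for at least $\nu/4$ indices $j$. Every other index satisfies $\lambda_i(x)\ge-\psi(x)$, by the definition of $\psi$. By \eqref{eq:lambda} and $\rho\le1/16$,
$$
s_0\ge\nu\psi(x)\left(\frac1{8\rho}-1\right)\ge\frac{\nu\delta}{16\rho}=\frac{\nu\delta D}{64r}.
$$
By \eqref{eq:cond}, the right-hand side is at least $\max\{3\eps,\delta\}\ge2\eps+\delta/3$. This contradicts \eqref{eq:small}.
\end{proof}

A method with fewer than $T$ calls is unlikely to reach a point with $\varphi\le\delta$. Until it does, it sees the same answers in all the problems $P_j$. This yields part (a) of the following theorem. Part (b) is the classical bound of \cite{NY}, adapted to criterion \eqref{eq:solution}. Both parts are proved in the Appendix.

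\begin{theorem}\label{th:lower}
\emph{(a)} Let $m\ge2$ and $0<\eps\le r$, let \eqref{eq:cond} hold, and let $d\ge3600\,T^4D^2/\delta^2$. For every randomized method with fewer than $T$ calls, there are vectors $u_1,\dots,u_T$ and an index $j$ such that the method returns an $(\eps,r)$-solution of $P_j$ with probability less than $2/3$.

\emph{(b)} For $m\ge1$ and $0<\eps\le r\le R$ we have $N_m(\eps,r)\ge\lfloor R/(100\eps)\rfloor$.
\end{theorem}

We can now determine the complexity.

\begin{corollary}\label{cor:main}
Let $0<\eps\le r\le R$ and $\eps\le R/100$. Then $N_1(\eps,r)=\Theta(R/\eps)$, and for $m\ge2$
\begin{equation}\label{eq:main}
N_m(\eps,r)=\Theta\left(\frac R\eps+\min\left\{\left(\frac{mR^2}{\eps r}\right)^{2/3},\ \frac{R^2}{r^2}\right\}\right).
\end{equation}
Deterministic methods attain these bounds up to a factor $O(m^{2/3})$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{th:one} and Theorem \ref{th:upper} with $\beta=1/3$. For the last statement, note that $\Phi(m^2)\le m^{2/3}\Phi(m)$.

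Theorem \ref{th:lower}(b) gives $N_m\ge R/(200\eps)$ and $N_m\ge1$. For $m\ge2$, normalize $M=2$ and $\mu=2/R$, and choose
$$
D=\max\left\{64r,\ 3\left(\frac{\eps rR}m\right)^{1/3}\right\},\qquad\delta=10\mu D^2=\frac{20D^2}R.
$$
Since $\nu\ge m/2$, we have $\nu\delta D\ge10mD^3/R\ge270\,\eps r$. So the first three conditions in \eqref{eq:cond} hold. By Theorem \ref{th:lower}(a), or trivially if $T=0$,
$$
N_m\ge T=\left\lfloor\frac{R^2}{(40D)^2}\right\rfloor\ge\left\lfloor10^{-7}\min\left\{\left(\frac{mR^2}{\eps r}\right)^{2/3},\ \frac{R^2}{r^2}\right\}\right\rfloor.
$$
As $N_m\ge1$, removing the floor loses at most a factor of $2$. Averaging the two lower bounds gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Put $a=R\eps/r^2$. The expression in \eqref{eq:main} equals
$$
\frac R\eps\Bigl(1+\min\bigl\{(m^2a)^{1/3},\,a\bigr\}\Bigr).
$$
So for $m\ge2$ the order $R/\eps$ is attainable exactly when $r$ is at least of order $\sqrt{R\eps}$. At the other extreme,
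$$
N_m(\eps,\eps)=\Theta\Bigl(\min\bigl\{m^{2/3}(R/\eps)^{4/3},\ (R/\eps)^2\bigr\}\Bigr),\qquad m\ge2.
$$
By Remark \ref{rem:omega}, this is also the complexity of guaranteeing $f(\hat x)-f(x_*)\le\omega_0(\eps)$ and $g_i(\hat x)\le\omega_i(\eps)$ for all $i\ge1$.
\end{remark}

The same family shows that Algorithm \ref{alg:two} is optimal on its own.

\begin{corollary}\label{cor:convex}
Let $m\ge2$ and $0<\eps\le r\le D/64$. Consider convex problems \eqref{eq:problem} with a unique solution on $Q=B(0,2D)$, in unrestricted dimension. The number of calls needed to find an $(\eps,r)$-solution with probability at least $2/3$ is $\Theta\bigl(m^2D^4/(\eps r)^2\bigr)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:convex} with $c=0$ and radius $2D$. For the lower bound, take $\delta=192\,\eps r/(\nu D)$ and $\mu=\delta/(10D^2)$. Then $T=\lfloor(\nu D^2/(384\,\eps r))^2\rfloor\ge1$, and Theorem \ref{th:lower}(a) applies.
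\end{proof}

\section{Conclusion}

We have determined how far the estimate $g(\hat x)\le\eps M_g$ of \cite{SSGT} can be localized for Euclidean strongly convex problems. With one constraint, $M_g$ can be replaced by the Lipschitz constant on the $\eps$-neighborhood of the solution, and the order $1/\eps$ is kept. With two constraints, each measured by its own constant on that neighborhood, the optimal dimension-free order is $\eps^{-4/3}$. As $m$ grows, the randomized complexity increases as $m^{2/3}$ until it reaches order $\eps^{-2}$. By Remark \ref{rem:known}, the whole loss comes from not knowing the local constants.

For deterministic methods our bounds match when $m$ is bounded. For growing $m$ we only place their complexity between the orders $\Phi(m)$ and $\Phi(m^2)$. The lower bounds require a large dimension, and we have not treated non-Euclidean norms.

\section{Appendix: Proof of Theorem \ref{th:lower}}

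We view a randomized method as a random seed together with measurable rules that choose the next point of $Q$ from the seed and the previous answers. We extend the rules arbitrarily to answers that no problem produces. We may assume that the method makes exactly $T-1$ calls, at points $x^1,\dots,x^{T-1}$, and we denote its output by $x^T$.

Choose the signs in $u_1,\dots,u_T$ uniformly and independently of each other and of the seed. Put
$$
\varphi_t(z)=\max_{1\le l\le t}\{\delta_l-\langle u_l,z\rangle\}.
$$

\begin{lemma}\label{lem:chain}
Let $d\ge3600\,T^4D^2/\delta^2$. Let $z^1,\dots,z^T$ be random vectors such that $\|z^t\|\le2D$ and $z^t$ is independent of $(u_t,\dots,u_T)$. With probability at least $0.99$, the following holds for all $t$: $\varphi(z^t)>\delta$, and $\varphi=\varphi_t$ in a neighborhood of $z^t$.
\end{lemma}

\begin{proof}
Put $\eta=\delta/(3T)$. For $l\ge t$, independence gives $\mathbb E\langle u_l,z^t\rangle^2\le4D^2/d$. By Chebyshev's inequality and the union bound, with probability at least $1-4T^2D^2/(d\eta^2)\ge0.99$ we have $|\langle u_l,z^t\rangle|<\eta$ for all $l\ge t$.

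On this event, the $t$-th term of the maximum in \eqref{eq:phi} at $z^t$ exceeds $\delta_t-\eta\ge\delta+2\eta$. Each later term is less than $\delta_{t+1}+\eta=\delta_t-2\eta$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
1) For part (a), define an auxiliary execution of the method. Its $t$-th call is answered using the functionals \eqref{eq:family} with two changes: $\varphi$ is replaced by $\varphi_t$ everywhere, and the second term of the maximum in $g_m$ is deleted. This execution does not depend on $j$. Its point $x^t$ is a function of the seed and of $u_1,\dots,u_{t-1}$. Hence Lemma \ref{lem:chain} applies to the $z$-components $z^t$ of these points. Let $\mathcal E$ be the event in that lemma.

2) On $\mathcal E$, for all $t$ and $j$,
$$
\varphi(z^t)+q(x^t)>\delta-2\mu D^2\ge8\mu D^2\ge\frac\mu2\|x^t-b_j\|^2,
$$
because $\|x^t-b_j\|\le4D$. So in a neighborhood of $x^t$, every functional of $P_j$ coincides with the one used in the auxiliary answer. In particular, their values and subdifferentials at $x^t$ agree. By induction on $t$, on $\mathcal E$ the execution on each $P_j$ coincides with the auxiliary execution. All these executions return the same point $x^T$, and $\varphi(z^T)>\delta$.

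3) Give $P_0$ the weight $1/2$ and each of $P_1,\dots,P_\nu$ the weight $1/(2\nu)$. If $x^T$ is not an $(\eps,r)$-solution of $P_0$, the problems that it solves have total weight at most $1/2$. If it is, then on $\mathcal E$ this weight is at most $1/2+1/8$, by Lemma \ref{lem:geometry}.

The success probability, averaged over the signs and over $j$ with these weights, is therefore at most $5/8+0.01<2/3$. Some fixed choice of the signs and of $j$ has success probability less than $2/3$. This proves (a).

4) For part (b), we may assume that $\eps\le R/100$, $M=2$ and $\mu=2/R$. Take
$$
D=\sqrt{R\eps}\le\frac R{10},\qquad\delta=5\eps,\qquad T=\left\lfloor\frac{D^2}{4\delta^2}\right\rfloor=\left\lfloor\frac R{100\eps}\right\rfloor.
$$
Define $\varphi$ and $\bar z$ by \eqref{eq:phi}, with $d$ as in Lemma \ref{lem:chain}. On $Q=B(0,2D)\subset\mathbb R^{dT}$ consider
$$
f(z)=\varphi(z)+\frac\mu2\|z\|^2,\qquad g_i(z)=\frac\mu2\bigl(\|z\|^2-4D^2\bigr),\quad i=1,\dots,m.
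$$
All subgradients on $Q$ have norm at most $1+2\mu D\le2$. The optimal value is at most $f(\bar z)\le\mu D^2/2=\eps$, and $M_0(r)\le1+\mu(2D+r)\le4$.

As in steps 1) and 2), compare the execution on this problem with the one whose $t$-th call is answered using $\varphi_t$. By Lemma \ref{lem:chain}, with probability at least $0.99$ they coincide and the output satisfies $f(z^T)>5\eps$. Its error then exceeds $4\eps\ge\eps M_0(r)$. So for some choice of the signs, a method with fewer than $T$ calls succeeds with probability at most $0.01$.
\end{proof}

\end{document}
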